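\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}

\title{Short and Elementary Proofs for the Quadratic Relaxation of Diversity-Aware Retrieval via Top-$k$ Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diversity-aware retrieval of $k$ passages with unit-norm embeddings can be written as a binary quadratic program with a trade-off parameter $\theta\in[0,1]$ and a penalty parameter $\lambda$. Lu and Sidiropoulos proved that its continuous relaxation is tight for $\lambda\ge2$. If also $\theta<1$ and no two embeddings are antipodal, they proved that each stationary point is an integral local maximizer or a strict saddle. We derive both theorems, with unchanged hypotheses, from one observation: a point that differs from a top-$k$ indicator of its own gradient admits a two-coordinate move toward that indicator with nonnegative slope. The proofs need no iterative rounding, no Karush--Kuhn--Tucker conditions, and no separate treatment of fractional and integral points. Under the hypotheses of the second theorem, the same argument gives monotonicity of the local maximizers in $\lambda$ and one-step local convergence of Frank--Wolfe with exact line search.
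\end{abstract}

\section{Introduction}

A retrieval system that supplies passages to a language model should return passages that are relevant and that do not repeat one another. \citet{ls26} express this goal as a cardinality-constrained binary quadratic program and apply the Frank--Wolfe algorithm \citep{fw56} to a non-convex relaxation of it. Their theory rests on two main theorems. The \emph{tightness} theorem says that the relaxation preserves the optimal value when the penalty parameter satisfies $\lambda\ge2$. The \emph{strict dichotomy} says that, if also the trade-off parameter satisfies $\theta<1$ and no two embeddings are antipodal, then each stationary point is an integral local maximizer or a strict saddle.

The existing proof of tightness is a rounding argument of the kind used by \citet{hk99} and \citet{as04}. It shows that a non-integral point has two fractional coordinates, orders them by slope, shifts mass until one of them becomes integral, and repeats until no fractional coordinate is left.

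The existing proof of the dichotomy is a second, longer argument. It starts from the Karush--Kuhn--Tucker (KKT) conditions, as do the related analyses of \citet{hpz13} and \citet{lsk26}. It divides the coordinates into three classes and treats fractional points, integral points with a gradient tie, and integral points without a tie in turn. The last case invokes a sufficient condition for local optimality.

We replace both arguments by a comparison between a feasible point $x$ and an indicator $s$ of $k$ largest entries of the gradient at $x$. The two vectors have the same sum. If they differ, then $x$ is too small at some index that $s$ selects and too large at some index that $s$ omits. Moving mass from the second index to the first has nonnegative slope, and under the hypotheses of the dichotomy it has positive curvature. A local maximizer must therefore equal \emph{every} such $s$. Equality with one $s$ gives integrality, and equality with all of them excludes ties between selected and omitted indices.

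This yields the following.

\noindent$\bullet$ \textbf{Tightness:} For all $\lambda\ge2$, $\theta\in[0,1]$ and $k$, tightness follows from this comparison and continuity in the parameters.

\noindent$\bullet$ \textbf{Landscape Analysis:} For $\lambda\ge2$, $\theta<1$ and no antipodal embeddings, the dichotomy reduces to asking whether $x$ is the only top-$k$ indicator of its gradient. Monotonicity in $\lambda$ follows at once.

\noindent$\bullet$ \textbf{Convergence Analysis:} Under the same three hypotheses, the inequality that proves local optimality also proves one-step local convergence of Frank--Wolfe with exact line search.

The theorems are due to \citet{ls26}, and we number them as in that paper. Our contribution is the proof, which uses only elementary calculus and compactness.

\section{Problem Formulation}

Let $e_1,\dots,e_n\in\mathbb{R}^d$ be unit passage embeddings, forming the rows of a matrix $E$. For a unit query embedding $q$, put $c=Eq$. Fix an integer $0\le k\le n$ and $\theta\in[0,1]$, and define
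\begin{equation}
f(x)=\theta(k-1)\,c\tr x+(1-\theta)\,x\tr(\lambda I-EE\tr)x .
\end{equation}
The retrieval problem and its relaxation maximize $f$ over
\[
\cB=\{x\in\{0,1\}^n:\mathbf{1}\tr x=k\}
\qquad\text{and}\qquad
\cP=\{x\in[0,1]^n:\mathbf{1}\tr x=k\},
\]
respectively. The relaxation is called \emph{tight} when the two maxima are equal.

\begin{theorem}[Tightness]\label{thm:tight}
For every $\lambda\ge2$, every $\theta\in[0,1]$ and every $k$, we have $\max_{\cP}f=\max_{\cB}f$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:tight}.
\end{proof}

At $\lambda=2$, a fractional point may attain the optimal value as well. For $\theta<1$, the following condition of \citet{ls26} prevents this.

\begin{assumption}\label{ass}
No two embeddings are antipodal: $e_i\tr e_j>-1$ for all $i\ne j$.
\end{assumption}

\begin{corollary}\label{cor}
If Assumption~\ref{ass} holds, $\lambda\ge2$ and $\theta\in[0,1)$, then $f$ has the same global maximizers on $\cP$ as on $\cB$.
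\end{corollary}

\begin{proof}
See Appendix~\ref{app:tight}.
\end{proof}

We turn to the landscape of $f$. Neighborhoods and local maximizers are understood relative to $\cP$, and $u_1,\dots,u_n$ is the standard basis of $\mathbb{R}^n$. A direction $h$ is \emph{feasible} at $x\in\cP$ if $x+\delta h\in\cP$ for all small $\delta>0$. The point $x$ is \emph{stationary} if $\nabla f(x)\tr h\le0$ for every feasible $h$. A stationary point is a \emph{strict saddle} if some feasible $h$ satisfies $\nabla f(x)\tr h=0$ and $h\tr\nabla^2f(x)\,h>0$ \citep[Definition~3.9]{lsk26}.

The set of top-$k$ indicators of the gradient at $x$ is
\begin{equation}\label{eq:T}
\cT(x)=\{s\in\cB:\ \nabla_if(x)\ge\nabla_jf(x)\ \text{ whenever } s_i=1,\ s_j=0\}.
\end{equation}
Sorting the gradient shows that it is nonempty. It equals $\{s\}$ exactly when all the inequalities in \eqref{eq:T} are strict for $s$: strict inequalities determine the $k$ largest entries, whereas a tie allows two indices to be exchanged.

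\begin{theorem}[Strict Dichotomy]\label{thm:dich}
Suppose that Assumption~\ref{ass} holds, $\lambda\ge2$ and $\theta\in[0,1)$. Let $x\in\cP$.
\begin{enumerate}
\item[(a)] If $\cT(x)\ne\{x\}$, then $x$ is not a local maximizer. If $x$ is also stationary, it is a strict saddle, with curvature $4(1-\theta)(\lambda-1+e_i\tr e_j)>0$ along a feasible direction $u_i-u_j$ of zero slope.
\item[(b)] If $\cT(x)=\{x\}$, then $x$ is integral and is a strict local maximizer.
\end{enumerate}
In particular, all local maximizers are integral, and all other stationary points are strict saddles.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:dich}.
\end{proof}

The criterion $\cT(x)=\{x\}$ also explains the effect of the penalty parameter. At an integral point, increasing $\lambda$ raises only the selected entries of the gradient.

\begin{theorem}[Monotonicity]\label{thm:mono}
Suppose that Assumption~\ref{ass} holds, $\theta\in[0,1]$ and $\lambda_2>\lambda_1\ge2$. Each local maximizer for $\lambda=\lambda_1$ remains one for $\lambda=\lambda_2$.
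\end{theorem}

\begin{proof}
See Appendix~\ref{app:mono}.
\end{proof}

\section{Optimization Algorithm}

The members of $\cT(x)$ are the possible answers of the top-$k$ oracle in the algorithm of \citet{ls26}. The landscape analysis therefore applies directly to that algorithm.

\textbf{Exact Line Search.} At an iterate $x^{(t)}\in\cP$, the algorithm picks $s\in\cT(x^{(t)})$. It stops if $\nabla f(x^{(t)})\tr(s-x^{(t)})=0$. Otherwise, $x^{(t+1)}$ is a maximizer of $f$ on the segment $[x^{(t)},s]$.

\textbf{Convergence Analysis.} For $x\in\cB$, let
\begin{equation}\label{eq:N}
\cN(x)=\{y\in\cP:\cT(y)=\{x\}\}
\end{equation}
be the region in which the oracle must return $x$.

\begin{theorem}[Local Exact Convergence]\label{thm:fw}
Suppose that Assumption~\ref{ass} holds, $\lambda\ge2$ and $\theta\in[0,1)$. If $x^\ast$ is a local maximizer, then $\cN(x^\ast)$ is a neighborhood of $x^\ast$. Whenever $x^{(t)}\in\cN(x^\ast)\setminus\{x^\ast\}$, the next iterate is $x^\ast$, and the algorithm stops there.
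\end{theorem}

\begin{proof}
See Appendix~\ref{app:fw}.
\end{proof}

If ties may be broken arbitrarily, this neighborhood cannot be enlarged. At a feasible $y\notin\cN(x^\ast)$, the oracle may return some $s\ne x^\ast$. The segment $[y,s]$ then misses $x^\ast$, because $x^\ast$ is a vertex of the cube and differs from both endpoints.

\section{Discussion}

\textbf{Related Work.} Convexity along the directions $u_i-u_j$ is a classical tool. It underlies the continuous formulation of graph partitioning of \citet{hk99} and the pipage rounding of \citet{as04}. \citet{t04} and \citet{hh14} study vertex optimality and edge-based optimality conditions on general polyhedra. The curvature computation in Lemma~\ref{lem:swap} is the one made by \citet{ls26}.

The closest earlier landscape analysis concerns the densest $k$-subgraph problem. There, \citet[Theorems~3.6 and~4.1]{lsk26} characterize local maximizers by integrality together with a strict gradient gap, and prove one-step convergence in a ball. Our condition $\cT(x)=\{x\}$ is a restatement of their criterion. The simplification lies in choosing the swap by comparing $x$ with a member of $\cT(x)$, which establishes integrality and the gap together.

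Uniqueness of the oracle's answer is also a familiar theme. The sufficiency of strict stationarity on a polytope is standard, and \citet{g20} proves finite termination of Frank--Wolfe at a strictly complementary optimal vertex in convex minimization. For strongly convex maximization, \citet[Appendix~A]{ak25} inspect alternative oracle answers in order to reach a strict local maximizer. Our $f$ need not be convex along $s-x$, which is why we move toward $s$ in only two coordinates.

\textbf{Limitations.} For tightness alone the saving is modest. The classical rounding argument is already short, and its induction can be replaced by choosing an extremal maximizer. The main saving is in the dichotomy, and in obtaining all the results from one lemma. We make no claim about global convergence or about the quality of a local maximizer.

Theorems~\ref{thm:tight}, \ref{thm:dich} and~\ref{thm:mono} have exactly the hypotheses of \citet{ls26}. Corollary~\ref{cor} adds $\theta<1$ to the printed statement. Theorem~\ref{thm:fw} adds $\theta<1$ and Assumption~\ref{ass}, both of which the original proof uses implicitly. Two examples with $\lambda=2$ show that these additions cannot be dropped.

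\noindent$\bullet$ Take $\theta=1$, $n=4$, $k=2$ and $e_1=e_2=e_3=q\perp e_4$. Then $f=2-x_4$ on $\cP$, so $(\frac23,\frac23,\frac23,0)$ is a fractional global maximizer. From any point with $x_4>0$, however close to the maximizer $(1,1,0,0)$, the algorithm may step to $(1,0,1,0)$.

\noindent$\bullet$ Take $\theta=0$, $n=3$, $k=1$ and $e_2=-e_1\perp e_3$. Then $f=(x_1+x_2)^2+x_3^2$, and $u_1$ is a global maximizer. From $(1-\varepsilon,0,\varepsilon)$ with $0<\varepsilon<\frac12$, the algorithm may step to $u_2$.

\section{Conclusion}

Comparing a point with the top-$k$ indicators of its gradient proves that the retrieval relaxation is tight for $\lambda\ge2$. When also $\theta<1$ and no two embeddings are antipodal, the same comparison classifies the stationary points. Under these hypotheses, a local maximizer is precisely a point that is the oracle's only answer at that point, and Frank--Wolfe reaches it in one step from anywhere else that it is the only answer.

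\appendix

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

\begin{lemma}[Top-$k$ Swap]\label{lem:swap}
Let $x\in\cP$ satisfy $\cT(x)\ne\{x\}$. Then there are $i\ne j$ such that $h=u_i-u_j$ is feasible at $x$, $\nabla f(x)\tr h\ge0$, and for all $\delta$,
\begin{equation}\label{eq:swap}
f(x+\delta h)-f(x)=\delta\,\nabla f(x)\tr h+2\delta^2(1-\theta)(\lambda-1+e_i\tr e_j).
\end{equation}
\end{lemma}

\begin{proof}
Pick $s\in\cT(x)$ with $s\ne x$. The two vectors have equal sums, so $x_i<s_i$ and $x_j>s_j$ for some $i,j$. This forces $s_i=1$ and $s_j=0$. Hence $h$ is feasible, and $\nabla f(x)\tr h\ge0$ by \eqref{eq:T}. Expanding the quadratic $f$ gives \eqref{eq:swap}, since $h\tr(\lambda I-EE\tr)h=2\lambda-\|e_i-e_j\|_2^2=2(\lambda-1+e_i\tr e_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
First let $\lambda>2$ and $\theta<1$, and let $x$ maximize $f$ on the compact set $\cP$. Since $e_i\tr e_j\ge-1$, the swap in Lemma~\ref{lem:swap} would strictly increase $f$. So $\cT(x)=\{x\}$, and $x\in\cB$. Thus
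\[
f(y)\le\max_{s\in\cB}f(s)\qquad\text{for every }y\in\cP.
\]
For fixed $y$, both sides are continuous in $(\lambda,\theta)$, because $\cB$ is finite. The inequality therefore holds for all $\lambda\ge2$ and $\theta\in[0,1]$. As $\cB\subseteq\cP$, the two maxima are equal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Under these hypotheses the coefficient of $\delta^2$ in \eqref{eq:swap} is again positive. So every maximizer on $\cP$ lies in $\cB$. Every maximizer on $\cB$ is one on $\cP$, by Theorem~\ref{thm:tight}.
\end{proof}

\section{Proof of Theorem~\ref{thm:dich}}\label{app:dich}

\begin{proof}
(a) Take $h$ from Lemma~\ref{lem:swap}. The coefficient of $\delta^2$ in \eqref{eq:swap} is positive, so $f(x+\delta h)>f(x)$ for every $\delta>0$, and $x$ is not a local maximizer. If $x$ is stationary, the nonnegative slope $\nabla f(x)\tr h$ must be zero. Then $x$ is a strict saddle, and \eqref{eq:swap} gives the stated curvature.

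(b) Here $x\in\cT(x)\subseteq\cB$. The set $\cN(x)$ in \eqref{eq:N} consists of the $y\in\cP$ with $\nabla_if(y)>\nabla_jf(y)$ whenever $x_i=1$ and $x_j=0$. Since $\nabla f$ is affine, this is a convex, relatively open neighborhood of $x$.

Let $y\in\cN(x)\setminus\{x\}$ and $z\in[y,x]$. As $z\in\cN(x)$, some number $\tau$ satisfies $\nabla_lf(z)>\tau$ when $x_l=1$ and $\nabla_lf(z)<\tau$ when $x_l=0$. Using $\mathbf{1}\tr(x-y)=0$, we obtain
\begin{equation}\label{eq:up}
\nabla f(z)\tr(x-y)=\sum_{l=1}^n\bigl(\nabla_lf(z)-\tau\bigr)(x_l-y_l)>0,
\end{equation}
because each term with $y_l\ne x_l$ is positive. So $f$ increases strictly along the segment from $y$ to $x$, and $f(y)<f(x)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mono}}\label{app:mono}

\begin{proof}
For $\theta=1$, the function $f$ does not depend on $\lambda$. For $\theta<1$, a local maximizer $x$ at $\lambda_1$ satisfies $\cT(x)=\{x\}$, by Theorem~\ref{thm:dich}(a). Passing to $\lambda_2$ adds $2(1-\theta)(\lambda_2-\lambda_1)x$ to $\nabla f(x)$. This raises the selected entries and fixes the others. So $\cT(x)=\{x\}$ still holds, and Theorem~\ref{thm:dich}(b) applies.
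\end{proof}

\section{Proof of Theorem~\ref{thm:fw}}\label{app:fw}

\begin{proof}
Theorem~\ref{thm:dich}(a) gives $\cT(x^\ast)=\{x^\ast\}$, so $\cN(x^\ast)$ is a neighborhood of $x^\ast$, as shown in Appendix~\ref{app:dich}. At $x^{(t)}\in\cN(x^\ast)\setminus\{x^\ast\}$, the oracle returns $x^\ast$. By \eqref{eq:up}, the slope toward $x^\ast$ is positive on the whole closed segment $[x^{(t)},x^\ast]$. The algorithm therefore does not stop at $x^{(t)}$, and the line search returns $x^\ast$. There the oracle returns $x^\ast$ again, and the stopping test is met.
\end{proof}

\end{document}
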